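\documentclass[1p]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}

\newcommand{\HG}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathrm{Fr}}
\newcommand{\nodes}{\mathit{nodes}}
\newcommand{\edges}{\mathit{edges}}
\newcommand{\bag}{\mathit{bag}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Greedy Winning Strategies Yield Tree Projections
in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tree projection turns a conjunctive query, or a constraint satisfaction
instance, into an acyclic one. Deciding whether one exists is NP-hard. Greco
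and Scarcello proved that one can nevertheless be computed in polynomial time
whenever the Captain has a \emph{greedy} winning strategy in the Robber and
Captain game, and that this condition is decidable in polynomial time. The
difficulty is that greedy strategies need not be monotone. Their proof rewrites
the strategy until it becomes monotone, relying on their earlier analysis of
the game.

This paper gives a short, self-contained proof of the same theorem in which no
strategy is rewritten. Each configuration won by the Captain is given a list of
nodes, obtained by concatenating lists of its successors, deleting repetitions,
and appending the missing nodes. The list of the initial configuration is an
elimination ordering whose bags form a tree projection. The same argument shows
that any winning strategy, greedy or not, can be replaced by a monotone one.
\end{abstract}

\begin{keyword}
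Structural Decomposition Methods \sep Tree Projections \sep Hypergraph Games
\sep Elimination Orderings \sep Conjunctive Queries
\end{keyword}

\end{frontmatter}

\section{Introduction}

We revisit the main theorem of Greco and Scarcello~\cite{GS17} on the
structural tractability of conjunctive queries and constraint satisfaction
problems. The theorem is a statement about pairs of hypergraphs, and our aim is
to prove it in full by a shorter and more elementary argument.

\subsection{Acyclic Queries and Tree Projections}

The structure of a conjunctive query is described by a hypergraph $\HG_1$, with
a node for each variable and a hyperedge for each atom. If $\HG_1$ is acyclic,
then the query can be answered in time polynomial in the input and the
output~\cite{Y81}. Otherwise, one may try to build an equivalent acyclic query
from some available views, described by a second hypergraph $\HG_2$. This leads
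to the notion of \emph{tree projection}~\cite{GS84}: an acyclic hypergraph that
covers $\HG_1$ and is covered by $\HG_2$. Tree decompositions and generalized
hypertree decompositions correspond to particular choices of $\HG_2$.

\begin{example}\label{ex:intro}\em
Our running example is modeled on the one in~\cite{GS17}. The nodes are
$1,\dots,7$, and hyperedges are written as strings of digits. Let
\[
\edges(\HG_1)=\{12,23,34,45,35,56,67\},\qquad
\edges(\HG_2)=\{12,23,13457,56,67\}.
\]
Thus $\HG_1$ is a triangle with two pendant paths. The hyperedges $12$, $23$,
$345$, $56$, $67$ form a tree projection, which uses only a part of the view
$13457$. \hfill$\lhd$
\end{example}

\subsection{The Greedy Island of Tractability}

Deciding the existence of a tree projection is NP-hard~\cite{GMS09}. It amounts
to deciding whether the Captain wins the \emph{Robber and Captain} game on
$(\HG_1,\HG_2)$~\cite{GS14}. Greco and Scarcello~\cite{GS10,GS17} singled out
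the \emph{greedy} strategies, in which the Captain deploys every available cop
of the chosen squad. They proved that a greedy winning strategy can be found in
polynomial time if there is one \cite[Theorem~3.10 and Corollary~3.11]{GS17},
and that in this case a tree projection can be computed in polynomial time,
too~\cite[Theorem~4.3]{GS17}.

The second statement is the delicate one, because a greedy strategy may let the
Robber regain territory, and then its moves need not form a decomposition. The
proof in~\cite{GS17} puts the strategy in a normal form, encodes it as a
component graph, repairs the non-monotone moves of this graph one by one, and
bounds the number of repairs. Two ingredients are imported from~\cite{GS14}: a
five-part lemma on the effect of a repair, and the passage from monotone
strategies to tree projections. We are not aware of any other proof.

We proceed as follows.

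\begin{itemize}
\item[$\blacktriangleright$] We record a win of the Captain on a component $C$
by a partial elimination ordering $L$. This list contains $C$ and may extend
beyond it, provided that the border of $L$ is contained in the border of $C$.

\item[$\blacktriangleright$] We show that lists for the Robber's options after
a move can be merged, by a three-line procedure, into a list for the component
she occupied before the move (Lemma~\ref{lem:merge}). Monotone and non-monotone
moves are treated alike. Since a list never repeats a node, no argument is
needed to control its size.

\item[$\blacktriangleright$] We solve the greedy game by backward induction,
carrying the lists along. A single polynomial-time algorithm then decides
whether a greedy winning strategy exists and, if so, returns one together with
a tree projection (Theorem~\ref{thm:main}). Its proof uses no external result.
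\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:game}
presents the game and its greedy strategies. The main theorem is proved in
Section~\ref{sec:main}, and two consequences are drawn in
Section~\ref{sec:appl}. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Hypergraphs and Acyclicity.}
A hypergraph $\HG$ consists of a finite set $\nodes(\HG)$ and a family
$\edges(\HG)$ of subsets of it, called hyperedges, whose union is
$\nodes(\HG)$. It is \emph{acyclic} if it has a \emph{join tree}, that is, a
tree on the vertex set $\edges(\HG)$ in which the hyperedges containing any
given node induce a connected subtree.

\medskip\noindent\textbf{Tree Projections.}
We write $\HG\leq\HG'$ if every hyperedge of $\HG$ is a subset of a hyperedge
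of $\HG'$. A \emph{tree projection} of $\HG_1$ w.r.t.~$\HG_2$ is an acyclic
$\HG_a$ with $\HG_1\leq\HG_a\leq\HG_2$. Throughout, $\HG_1$ and $\HG_2$ have
the same set $V\neq\emptyset$ of nodes, as in~\cite{GS17}. We let $n=|V|$ and
$m=|\edges(\HG_2)|$.

\medskip\noindent\textbf{Components and Borders.}
Adjacency, paths, and connectivity always refer to the \emph{Gaifman graph} $G$
of $\HG_1$, in which two distinct nodes are adjacent if they share a hyperedge
of $\HG_1$. A path may consist of a single node. For $M\subseteq V$, an
\emph{$[M]$-component} is the node set of a connected component of $G-M$. The
\emph{border} $\partial W$ of a set $W\subseteq V$ is the set of nodes outside
$W$ having a neighbor in $W$, and its \emph{frontier} is
$\F(W)=W\cup\partial W$. We use three elementary properties.

\begin{itemize}
\item[(P1)] $\partial(U\cup W)\subseteq\partial U\cup\partial W$.
\item[(P2)] If $K$ is a connected component of the subgraph induced by $W$,
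then $\partial K\subseteq\partial W$. In particular, $\partial D\subseteq M$
for every $[M]$-component $D$.
\item[(P3)] If $D$ is connected and $D\cap\partial W=\emptyset$, then
$D\subseteq W$ or $\F(D)\cap W=\emptyset$.
\end{itemize}

The first two are immediate. For the third, a connected set with nodes both
inside and outside $W$ meets $\partial W$, and so does a set that is disjoint
from $W$ but has a neighbor in it.

\section{Greedy Strategies in the Robber and Captain Game}\label{sec:game}

This section recalls the definitions of~\cite{GS14,GS17} and proves the two
facts about them that we need.

\subsection{The Game}

The hyperedges of $\HG_2$ are squads of cops. At each turn, the Captain picks a
squad and deploys some of its cops on the frontier of the Robber's territory.
Meanwhile the Robber runs along $G$, hindered only by the cops that stay in
place.

\begin{definition}\em
A \emph{configuration} is either the \emph{initial} one,
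$v_0=(\emptyset,\emptyset,V)$, or a triple $(h,M,C)$ where
$h\in\edges(\HG_2)$, $M\subseteq h$, and $C$ is an $[M]$-component.

A \emph{move} at $(h,M,C)$ is a pair $(h',M')$ with $h'\in\edges(\HG_2)$ and
$M'\subseteq h'\cap\F(C)$. Its \emph{options} are the $[M']$-components $D$
joined to $C$ by a path that avoids $M\cap M'$.\footnote{In~\cite{GS17}, any
two nodes of $C\cup D$ are required to be joined by such a path. This is the
same condition whenever $C$ is connected. The only other case is the first move
on a disconnected $\HG_1$, where that wording, taken literally, would leave the
Robber without options regardless of $\HG_2$. We follow the intended reading,
in which she may start anywhere.} Its \emph{successors} are the configurations
$(h',M',D)$, one for each option $D$. A move without options captures the
Robber. A move is \emph{monotone} if all its options are subsets of $C$.

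A \emph{strategy} assigns a move to $v_0$ and, inductively, to each successor
of an assigned move. Its \emph{strategy graph} has an arc from each of these
configurations to each successor of its move. The strategy is \emph{winning} if
this graph has no directed cycle, and \emph{monotone} if all its moves are.
\end{definition}

The options of a move can be described without mentioning $M$.

\begin{fact}\label{fact:options}
The options of a move $(h',M')$ at $(h,M,C)$ are the $[M']$-components that
meet $\F(C)$. If $\partial C\subseteq M'$, then the move is monotone.
\end{fact}

\begin{proof}
Let $D$ be an $[M']$-component. Both $C$ and $D$ avoid $M\cap M'$. If $D$ meets
$\F(C)$, then the two sets intersect or are adjacent, so $D$ is an option.

Conversely, take a path from $D$ to $C$ that avoids $M\cap M'$, and stop it at
its first node $x\in\F(C)$. If $x$ is the starting node, then $x\in D$.
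Otherwise $x\in\partial C\subseteq M$, and hence $x\notin M'$. The earlier nodes
are not in $M'$ either, since $M'\subseteq\F(C)$. So again $x\in D$.

Finally, if $\partial C\subseteq M'$, then every option avoids $\partial C$ and
therefore meets $C$. By (P3), it is contained in $C$.
\end{proof}

\subsection{Greedy Strategies}

\begin{definition}\em
A move $(h',M')$ at $(h,M,C)$ is \emph{greedy} if $M'=h'\cap\F(C)$, and if
$h'=h$ whenever $h\cap C\neq\emptyset$. A strategy is \emph{greedy} if all its
moves are.
\end{definition}

\begin{example}\label{ex:strategy}\em
In Example~\ref{ex:intro}, let the Captain open with the whole squad $13457$.
The options are $\{2\}$ and $\{6\}$. Against $\{2\}$ he plays $23$. This move
is not monotone, as its only option is $\{1\}$. He then captures the Robber
with $12$. Against $\{6\}$ he plays $56$ and then $67$. This is a greedy winning
strategy. \hfill$\lhd$
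\end{example}

Let $\R$ be the set of all configurations reachable from $v_0$ by greedy moves.
The next bound rests on the same case distinction as~\cite[Lemma~3.9]{GS17}.

\begin{lemma}\label{lem:count}
$|\R|\leq 1+2mn(mn+1)$, and $\R$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Call a configuration $(h,M,C)$ \emph{free} if $h\cap C=\emptyset$. The
configuration $v_0$ is free. In any other free configuration, $C$ is an
$[h]$-component, because $\partial C\subseteq M\subseteq h$. So at most $mn+1$
sets $C$ occur in free configurations.

If $(h,M,C)$ is not free, then its only greedy move deploys
$h\cap\F(C)\supseteq\partial C$. By Fact~\ref{fact:options}, the options lie in
$C\setminus h$, so all successors are free. Hence every configuration in
$\R\setminus\{v_0\}$ comes one or two moves after a free one, the second move
being forced.

By Fact~\ref{fact:options}, the successors of a greedy move depend only on $C$
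and on the squad chosen. Each of the at most $m(mn+1)$ such choices at free
configurations gives at most $n$ configurations after one move, and at most $n$
more after the forced moves, since at each of the two levels the components are
pairwise disjoint. This proves the bound. A graph search from $v_0$ lists $\R$.
\end{proof}

\section{From Greedy Strategies to Tree Projections}\label{sec:main}

We first define the lists that record the Captain's wins. We then show how to
pull them back along a move, and derive the main theorem.

\subsection{Elimination Lists}

A \emph{list} is a sequence of distinct nodes, not necessarily all of them. In
set-theoretic expressions it stands for the set of its nodes. We write
$L\cdot L'$ for concatenation, and $L\setminus W$ for the list left by deleting
the nodes of $W$ from $L$.

\begin{definition}\label{def:clear}\em
For a node $x$ of a list $L$, let $K_L(x)$ be the connected component
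containing $x$ in the subgraph induced by $x$ and the nodes preceding it in
$L$. The \emph{bag} of $x$ is
\[
\bag_L(x)=\{x\}\cup\partial K_L(x).
\]
The list is \emph{covered} if each of its bags is contained in a hyperedge of
$\HG_2$. It \emph{clears} a set $C\subseteq V$ if it is covered and
\[
C\subseteq L\qquad\mbox{and}\qquad\partial L\subseteq\partial C.
\]
\end{definition}

The following is the classical construction of a decomposition from an
elimination ordering. We include its proof for completeness.

\begin{lemma}\label{lem:order}
If $L$ clears $V$, then its $n$ bags are the hyperedges of a tree projection of
$\HG_1$ w.r.t.~$\HG_2$.
\end{lemma}

\begin{proof}
We omit the subscript $L$. Every bag lies in a hyperedge of $\HG_2$. Every
non-empty hyperedge of $\HG_1$ is a clique, so it lies in the bag of its first
node. It remains to give a join tree.

All nodes of $\partial K(x)$ come after $x$, so distinct nodes have distinct
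bags. For each $x$ other than the last node of $L$, let $p(x)$ be the first
node of $\partial K(x)$, or the last node of $L$ if $\partial K(x)=\emptyset$.
Making $\bag(p(x))$ the parent of $\bag(x)$ defines a tree.

Let $z\in\partial K(x)$ and $y=p(x)$. Then $K(x)\subseteq K(y)$, since $y$
comes after $x$ and has a neighbor in $K(x)$. Either $z=y$, or $z$ comes after
$y$ and has a neighbor in $K(y)$. In both cases $z\in\bag(y)$. Thus every bag
containing $z$, other than $\bag(z)$, has a parent containing $z$. So the bags
containing $z$ induce a connected subtree.
\end{proof}

\subsection{Merging Lists}

Let $C\subseteq V$, $h\in\edges(\HG_2)$, and $M\subseteq h\cap\F(C)$. Suppose
that a list $L_D$ is given for each $[M]$-component $D$ meeting $\F(C)$. The
procedure in Figure~\ref{fig:merge} combines these lists.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{\small
\textsc{Merge}$(C,M,(L_D)_D)$
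\smallskip\hrule
\begin{itemize}
\item[1)] \textbf{let} $L$ be the empty list;
\item[2)] \textbf{for each} $[M]$-component $D$ meeting $\F(C)$, in any order,
\textbf{do}\\
\hspace*{5mm}\textbf{if} $D\not\subseteq L$ \textbf{then}
$L:=L_D\cdot(L\setminus L_D)$;
\item[3)] \textbf{return} $L$ followed by the nodes of $C\setminus L$, in any
order.
\end{itemize}}}
\caption{The procedure \textsc{Merge}.}\label{fig:merge}
\end{figure}

\begin{lemma}\label{lem:merge}
In this setting, if each $L_D$ clears $D$, then \textsc{Merge} returns a list
that clears $C$.
\end{lemma}

\begin{proof}
We claim that step~2 maintains the invariant
\[
L\mbox{ is covered}\qquad\mbox{and}\qquad\partial L\subseteq M.
\]
This holds for the empty list. Consider an iteration with $D\not\subseteq L$,
and let $L'=L_D\cdot(L\setminus L_D)$. Since
$\partial L_D\subseteq\partial D\subseteq M$, (P1) gives
$\partial L'\subseteq M$.

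The set $D$ is connected and avoids $M\supseteq\partial L$, so
$\partial D\cap L=\emptyset$ by (P3). As $\partial L_D\subseteq\partial D$, it
follows that \emph{no edge joins $L_D$ to $L\setminus L_D$}. Hence, for
$x\in L\setminus L_D$, both $K_L(x)$ and $K_{L'}(x)$ lie within
$L\setminus L_D$. The lists $L$ and $L'$ order this set in the same way, so
$\bag_{L'}(x)=\bag_L(x)$. For $x\in L_D$ we have $\bag_{L'}(x)=\bag_{L_D}(x)$,
because $L_D$ is a prefix of $L'$. Thus $L'$ is covered, and the claim holds.

Now let $L$ be the list at the end of step~2. As a set, $L$ has only grown, so
it contains every $[M]$-component meeting $\F(C)$. Hence
$\F(C)\setminus L\subseteq M$. If $L\subseteq P\subseteq L\cup C$, then each
node of $\partial P$ is outside $L$ and has a neighbor in $L$ or in $C$, so
\begin{equation}\label{eq:border}
\partial P\ \subseteq\ \partial L\cup(\F(C)\setminus L)\ \subseteq\ M.
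\end{equation}

Step~3 does not change the bags of the nodes of $L$. An appended node $x$
belongs to $C\setminus L\subseteq M$. By (P2) and~\eqref{eq:border}, applied to
the prefix $P$ ending at $x$, its bag is contained in $M\subseteq h$. So the
returned list is covered. It contains $C$, and~\eqref{eq:border} gives
$\partial(L\cup C)\subseteq M\setminus C\subseteq\F(C)\setminus C=\partial C$.
\end{proof}

\begin{example}\em
Let us follow the strategy of Example~\ref{ex:strategy} backwards. The
capturing move at $\{1\}$ gives the list $(1)$. The non-monotone move at
$\{2\}$ then gives $(1,2)$, whose border $\{3\}$ is contained in
$\partial\{2\}=\{1,3\}$. Going beyond the component is necessary here, because
the list $(2)$ has the bag $123$ and is not covered. Symmetrically, $(7,6)$
clears $\{6\}$. At the opening move, \textsc{Merge} may return
$(7,6,1,2,3,4,5)$, with bags $67$, $56$, $12$, $23$, $345$, $45$, $5$. The
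maximal ones form the tree projection of Example~\ref{ex:intro}. \hfill$\lhd$
\end{example}

\subsection{Computing Tree Projections}

\begin{theorem}[Greco and Scarcello~\cite{GS17}]\label{thm:main}
Given a pair $(\HG_1,\HG_2)$, one can decide in polynomial time whether the
Captain has a greedy winning strategy. If he has, then such a strategy and a
tree projection of $\HG_1$ w.r.t.~$\HG_2$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Compute $\R$, leaving all its configurations unmarked. Then apply the following
rule for as long as possible.

\begin{quote}
Choose an unmarked $v=(h,M,C)\in\R$ and a greedy move $(h',M')$ at $v$ all of
whose successors, if any, are marked. Mark $v$, and store with it this move and
the list $\mbox{\textsc{Merge}}(C,M',(L_D)_D)$, where $L_D$ is the list stored
with the successor $(h',M',D)$.
\end{quote}

By Fact~\ref{fact:options}, the successors supply exactly the lists that
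\textsc{Merge} requires. By Lemma~\ref{lem:merge} and induction, the list stored
with any marked configuration $(h,M,C)$ clears $C$.

Suppose that $v_0$ gets marked. The stored moves, followed from $v_0$, form a
greedy strategy. It is winning, because each arc of its graph leads to a
configuration marked earlier. Moreover, the list of $v_0$ clears $V$, so its
bags form a tree projection by Lemma~\ref{lem:order}.

Suppose that $v_0$ stays unmarked. At the end, every greedy move at an unmarked
configuration of $\R$ has an unmarked successor. So the graph of any greedy
strategy contains an infinite walk from $v_0$, and hence a cycle. No greedy
strategy is winning.

The rule is applied at most $|\R|$ times. Each application examines at most
$m|\R|$ moves and merges at most $n$ lists, each of length at most $n$. By
Lemma~\ref{lem:count}, the total time is polynomial.
\end{proof}

\section{Applications}\label{sec:appl}

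\subsection{Greedy Hypertree Decompositions}

The island of tractability of~\cite{GS17} consists of the pairs on which a
greedy winning strategy exists. Our algorithm accepts exactly these pairs,
although its tree projection may differ from the one built there. For instance,
fix $k$ and let the hyperedges of $\HG_2$ be the unions of at most $k$
hyperedges of $\HG_1$. Theorem~\ref{thm:main} then decides in polynomial time
whether the greedy hypertree width~\cite{GS17} of $\HG_1$ is at most $k$. If it
is, the join tree of Lemma~\ref{lem:order} gives a generalized hypertree
decomposition of width at most $k$.

\subsection{Monotone Strategies}

Greediness plays no role in Lemma~\ref{lem:merge}. We therefore obtain, as a
consequence, the monotonicity theorem of~\cite{GS14} on which the original
proof is built.

\begin{corollary}
From the strategy graph of any winning strategy on $(\HG_1,\HG_2)$, a tree
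projection and a monotone winning strategy can be computed in time polynomial
in the size of that graph and of the two hypergraphs.
\end{corollary}

\begin{proof}
Apply \textsc{Merge} along a reverse topological order of the strategy graph.
This gives a list $L$ that clears $V$, and hence a tree projection.

For the monotone strategy, the Captain opens with a non-empty squad and deploys
no cop. Each option is a connected component of $G$, so it equals $K_L(x)$ for
its last node $x$. Whenever the Robber is in a set $C=K_L(x)$, the Captain
deploys $\bag_L(x)=\{x\}\cup\partial C$, using any squad that contains this bag.
By Fact~\ref{fact:options}, each option $D$ lies in $C\setminus\{x\}$. All nodes
of $\partial D\subseteq\bag_L(x)$ come after those of $D$, so $D=K_L(y)$ for its
last node $y$, and the Captain can continue in the same way. The components
shrink strictly, so the strategy is monotone and winning.
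\end{proof}

\section{Related Literature}\label{sec:related}

The closest work is that of Greco and Scarcello~\cite{GS10,GS14,GS17}. The
game, the greedy strategies, Theorem~\ref{thm:main}, and the counting idea
behind Lemma~\ref{lem:count} are theirs. So is the insight that a non-monotone
move can be handled by enlarging the Robber's component: their repair step
withdraws from the previous move the cops on the ``escape door'' through which
she later leaves. The two inclusions in Definition~\ref{def:clear} express the
net effect of such enlargements. What we add is their use as an invariant on
lists, together with Lemma~\ref{lem:merge}, which replaces the repairs and their
analysis.

Elimination orderings, and the description of their bags through paths of
earlier nodes, are classical~\cite{RTL76}. Partial orderings are used in exact
algorithms for treewidth~\cite{BFKKT12}, and versions of Lemma~\ref{lem:order}
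for hypergraph widths appear, e.g., in~\cite{ANR16}. Solving a finite game by
backward marking is standard as well. For decompositions, bottom-up computation
over components goes back to Arnborg, Corneil, and Proskurowski~\cite{ACP87}.
It also underlies positive-instance driven algorithms~\cite{T17,BB19} and the
computation of candidate tree decompositions~\cite{GLPR20,LOPSG24}. In those
recurrences for tree decompositions, the subproblems of a component lie inside
it. In Lemma~\ref{lem:merge}, the lists $L_D$ may extend outside $C$ and may
overlap one another.

For the Robber and Cops game on graphs, monotonicity is due to Seymour and
Thomas~\cite{ST93}. Bellenbaum and Diestel~\cite{BD02} give a short proof of the
underlying duality theorem, in which partial decompositions are glued with the
help of Menger's theorem. That argument controls the cardinalities of the bags.
Here each bag must remain inside a squad, and the rule $M'\subseteq\F(C)$ is
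what makes this possible.

\section{Conclusion}\label{sec:concl}

We have proved the theorem of Greco and Scarcello from two independent facts.
Every winning strategy can be folded, move by move, into an elimination
ordering whose bags lie in squads, and greedy play reaches only polynomially
many configurations. Only the second fact concerns greediness. Hence the
algorithm of Theorem~\ref{thm:main} applies unchanged to any other restriction
of the Captain's moves, as long as the permitted moves at a configuration can be
listed in polynomial time and only polynomially many configurations are
reachable. Finding useful restrictions that are more liberal than the greedy one
is a natural next step.

\end{document}
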